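# Attainable Failure Probabilities in Best Arm Identification with Resource Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In Best Arm Identification with Resource Constraints (BAIwRC), each arm pull uses random amounts of several limited resources. We determine, up to universal constants, which gap-dependent failure exponents can be guaranteed. For any number of resources, any consumption distributions and any increasing function $F$ of the gaps, one explicit inequality decides whether failure probability $e^{-F}$ is attainable. Both directions are non-asymptotic, and a single elimination algorithm meets every attainable guarantee. We then treat general identification tasks under resource constraints. Their optimal error exponent is within a factor $h$ of the value of a static game, where $h$ is the Helly number of the sets of correct answers. This factor is the best possible. For best arm identification it equals two, and it is already sharp for two Bernoulli arms.

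## 1 Introduction

Best arm identification (BAI) asks an agent to find the alternative with the highest mean reward by adaptive experimentation. The classical theory counts experiments, but an experimenter is usually limited by what the experiments consume. A laboratory that screens compounds has a stock of reagent and a number of machine hours. Assays differ in how much of each they need, and the need is random because some assays must be repeated.

Li and Cheung (2024) formalized this situation as the BAIwRC problem. They proved one guarantee for one algorithm, SH-RR, together with lower bounds. Their bounds differ by a factor $\log K$ under deterministic consumption, and by an unbounded factor under random consumption. Moreover, no strategy is optimal on all instances at once, so closing these gaps would describe only one of many possible trade-offs. The underlying question is broader. Given the budgets, which failure probabilities can be guaranteed simultaneously across instances?

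We make three contributions. Firstly, we answer this question for every guarantee that improves as the gaps grow. To a proposed guarantee $\Pr(\text{fail})\le e^{-F(\Delta)}$ we attach an explicit quantity, its *load*. If the load is at most one, our algorithm SE-CR attains the exponent $F(\Delta/4)/12$ (Theorem 2). If the load reaches one, no strategy attains $8F(\Delta)$ (Theorem 3). Up to these constants, SE-CR can therefore reproduce the guarantee of any strategy.

Secondly, we use this criterion to close both gaps above. The complexity of an instance is the root of an equation in the moment generating functions of the consumption (Corollary 5). The factor $\log K$, whose correct form Li and Cheung left open, is determined up to constants for every consumption matrix (Corollary 6).

Thirdly, we go beyond gap-dependent guarantees and beyond BAI. We allow general classes of joint reward and consumption laws, arbitrary target exponents, and several correct answers. The optimal exponent lies between $V/h$ and $V$, where $V$ is the value of a static game and $h$ is a Helly number (Theorem 8). The factor $h$ cannot be improved (Theorem 9).

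**Literature Review.** Fixed budget BAI with unit consumption was studied by Audibert et al. (2010) and Karnin et al. (2013). Carpentier and Locatelli (2016) showed that a factor $\log K$ is unavoidable, and our lower bound uses their device of reflecting one mean. Degenne (2023) and Goldberger (2026) showed that in general no algorithm is optimal on every instance. SE-CR builds on successive elimination (Even-Dar et al., 2006). The idea of trying decreasing confidence levels in Corollary 5(c) is from Balagopalan et al. (2026).

Resource constraints are also studied in Bandits with Knapsacks (Badanidiyuru et al., 2018), where the objective is total reward. For BAIwRC, Li and Cheung (2024, 2026) summarize a random consumption by a single effective number. We show that the right summary depends on the failure probability being sought. It is the effective bandwidth of queueing theory (Kelly, 1996).

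The static game is due to Komiyama et al. (2022) in the unit consumption case. They proved that its value bounds the error exponent, and left open whether it is attainable. Komiyama et al. (2025, Theorem 2) proved that half of it is attainable, so **the unit consumption BAI case of Theorem 8 is theirs**. Their allocation for the measure $H_1$ also has the form of the terms in our load. What is new in Section 6 is the treatment of resources and of multiple answers, and the sharpness of the factor. Sharpness answers the question of Komiyama et al. (2022) in the negative for general complexity measures.

The proof of Theorem 8 combines the duality behind approachability (Blackwell, 1956) with a power-mean potential in the style of Gallager (1965). Related potentials appear in feedback coding (Nakiboğlu and Zheng, 2012) and controlled sensing (Nitinawarat et al., 2013). For passive observations, Song (2026) describes a result of Park and Lee that links error exponents to minimal incompatible sets of hypotheses.

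**Notation.** We write $[K]=\{1,\dots,K\}$ and $\overline{\log}K=1+\sum_{k=3}^K1/k$. Vectors are compared coordinatewise. For a vector $x$ and a number $a$, the vector $x\vee a$ has entries $\max\{x_k,a\}$.

## 2 Model

There are $K\ge2$ arms and $L$ resources, with budgets $C=(C_\ell)_{\ell\in[L]}$. In an instance $Q$, each pull of arm $k$ returns an independent outcome $(R_k;D_{1,k},\dots,D_{L,k})\sim\nu_k$. The reward has mean $r_k$, and $R_k-r_k$ is 1-sub-Gaussian. The consumption $D_{\ell,k}$ lies in $[0,1]$ and has mean $d_{\ell,k}>0$. The coordinates of an outcome may depend on each other in any way.

The best arm $k^*$ is unique. For $k\ne k^*$ let $\Delta_k=\min\{1,r_{k^*}-r_k\}$, and let $\Delta_{k^*}=\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. The gap vector $\Delta=\Delta(Q)$ belongs to
$$\mathcal G=\{x\in(0,1]^K:\text{ the smallest entry of }x\text{ occurs at least twice}\}.$$
We call an instance *Gaussian* if $R_k\sim\mathcal N(r_k,1)$ independently of the consumption.

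**Dynamics.** At step $t$ the agent chooses an arm $A(t)$ using past outcomes and private randomness. It observes an outcome $O(t)$ with consumption $D_\ell(t)$. At a stopping time $\tau$ it outputs an arm $\psi$. A strategy must satisfy $\sum_{t\le\tau}D_\ell(t)\le C_\ell$ for all $\ell$ almost surely. We write $T_k$ for the total number of pulls of arm $k$.

**Objective.** The agent fails if $\psi\ne k^*$. A *guarantee* is any coordinatewise nondecreasing function $F:\mathcal G\to[0,\infty)$. No symmetry, continuity or scaling is assumed. We ask for which $F$ a single strategy has failure probability about $e^{-F(\Delta)}$ on all instances. In Sections 3–5 we assume $C_\ell\ge2$ for all $\ell$.

## 3 The SE-CR Algorithm

Algorithm 1 is called Successive Elimination with Confidence Rationing (SE-CR). Phase $q$ compares the surviving arms at resolution $2^{-q}$. The algorithm keeps a vector $x$ of provisional gaps. A surviving arm is assigned the current resolution, and an eliminated arm keeps the resolution at which it left.

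Each phase is run with confidence exponent proportional to $F(x)$. Roughly, this is the strongest promise the algorithm may still have to keep. The exponent decreases as the instance is revealed to be harder, which saves resources for the later phases.

> **Algorithm 1: SE-CR**
>
> **Input:** budgets $C$ and a guarantee $F$. Set $S=[K]$.
>
> **For** $q=1,2,\dots$, as long as $|S|\ge2$:
>
> 1. Set $x_k=2^{-q}$ for $k\in S$, keeping the other entries. Call this vector $x^{(q)}$.
> 2. If $F(x^{(q)})<1$, leave the loop. Otherwise set $t_q=\lceil 4^qF(x^{(q)})/3\rceil$.
> 3. Pull the arms of $S$ in turn until each has at least $t_q$ pulls in total. Before each pull, leave the loop if less than one unit of some resource remains.
> 4. Let $\hat r_k$ be the mean of the first $t_q$ rewards of arm $k$. Remove from $S$ every $k$ with $\hat r_k<\max_{j\in S}\hat r_j-2^{-q}$.
>
> **Output** any arm of $S$.

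**Claim 1.** *SE-CR never exceeds a budget, and it stops almost surely.*

Claim 1 is proved in Appendix B.1. The algorithm evaluates $F$ once per phase, and it uses the observed consumption only to decide when to stop.

## 4 Performance Guarantees of SE-CR

Define the *effective consumption* at level $\theta>0$ by
$$d_{\ell,k}(\theta)=\frac1\theta\log\mathbb E\,e^{\theta D_{\ell,k}},\qquad d_{\ell,k}(0)=d_{\ell,k}.$$
It is continuous and nondecreasing in $\theta$, and it equals $d_{\ell,k}$ when consumption is deterministic. The *load* of a guarantee $F$ at $x\in\mathcal G$ is
$$\mathsf{Load}_F(x)=\max_{\ell\in[L]}\ \frac1{C_\ell}\sum_{k=1}^K\frac{F(x\vee x_k)}{x_k^2}\; d_{\ell,k}\!\left(\frac{F(x)}{C_\ell}\right).\tag{1}$$

To interpret (1), suppose that the data suggest the gaps $x$. Arm $k$ could still be the best by a margin $x_k$, in which case the true gaps are at least $x\vee x_k$. Excluding this possibility at the promised confidence takes about $F(x\vee x_k)/x_k^2$ pulls. These pulls must fit within the budgets except with probability about $e^{-F(x)}$, and this fixes the level at which consumption is charged.

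Throughout, let $M=L+K\log_2(4/\Delta_{\min})$.

**Theorem 2.** *Let $Q$ be an instance, and let $F$ be a guarantee with $\mathsf{Load}_F(x)\le1$ for all $x\in\mathcal G$ such that $x\ge\Delta/4$. Then SE-CR ends with $S=\{k^*\}$, except with probability at most*
$$M\exp\left(-\frac{F(\Delta/4)}{12}\right).$$

Theorem 2 is proved in Appendix B.2. The consumption laws enter only through the hypothesis, so one input $F$ serves every law under which its load is at most one. For example, convexity gives
$$d_{\ell,k}(\theta)\le\theta^{-1}\log\big(1+d_{\ell,k}(e^\theta-1)\big),\tag{2}$$
with equality for Bernoulli consumption. Upper bounds on the means are therefore enough to choose a valid $F$.

## 5 Lower Bounds to $\Pr(\psi\ne k^*)$

The condition on the load is also necessary, even for an agent who knows the consumption laws.

**Theorem 3.** *Fix any consumption laws and any guarantee $F$. Suppose that $x\in\mathcal G$ satisfies $F(x)\ge1$ and $\mathsf{Load}_F(x)\ge1$. There are Gaussian instances $Q^{(1)},\dots,Q^{(K)}$, with these consumption laws and with gap vectors at least $x$, such that every strategy satisfies*
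$$\Pr\nolimits_{Q^{(i)}}(\mathrm{fail})>\exp\big(-8F(\Delta(Q^{(i)}))\big)\quad\text{for some }i\in[K].$$

Theorem 3 is proved in Appendix B.3, and the corollaries below are proved in Appendix B.4.

**Corollary 4.** *Fix the consumption laws and a guarantee $F$. Suppose that some strategy has $\Pr(\mathrm{fail})\le e^{-F(\Delta)}$ on all Gaussian instances. Then SE-CR with input $F/8$ has $\Pr(\mathrm{fail})\le Me^{-F(\Delta/4)/96}$ on all instances, including those with dependent rewards and consumption.*

**The complexity of an instance.** Define
$$\gamma(Q)=\min_{\ell\in[L]}C_\ell\theta_\ell,\qquad\text{where }\theta_\ell>0\text{ solves }\ \sum_{k=1}^K\frac{\log\mathbb E\,e^{\theta_\ell D_{\ell,k}}}{\Delta_k^2}=1.$$

**Corollary 5.**

*(a) If $\gamma(Q)\ge16g$, then SE-CR with the constant input $F\equiv g$ fails with probability at most $Me^{-g/12}$.*

*(b) If $\gamma(Q)\ge1$, then every strategy fails with probability more than $e^{-8\gamma(Q)}$ on some instance with the same consumption laws as $Q$ and gaps at least $\Delta(Q)$.*

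*(c) For each integer $1\le J\le\min_\ell C_\ell/2$, a strategy that knows only $K$, $C$ and $J$ fails on every instance $Q$ with probability at most*
$$JM\exp\left(-\frac1{12}\min\Big\{\frac{\gamma(Q)}{32J},\,2^J\Big\}\right).$$

The strategies in (a) and (c) know neither the gaps nor the consumption laws. In (c), the loss $J$ is logarithmic in the largest exponent of interest.

**Deterministic consumption setting.** Let $s$ be a positive nondecreasing function on sets of at least two arms. For an ordering $\sigma$ of the arms, let $S_k^\sigma$ consist of the first $\max\{k,2\}$ arms. Define
$$\gamma_s(x)=\min_{|S|\ge2}\frac{\max_{k\in S}x_k^2}{s(S)},\qquad\rho_s=\max_{\sigma,\ell}\sum_{k=1}^K\frac{d_{\ell,\sigma(k)}}{C_\ell\,s(S_k^\sigma)}.$$

**Corollary 6.** *Under deterministic consumption, SE-CR with $F=\gamma_s/\rho_s$ fails with probability at most $M\exp(-\gamma_s(\Delta)/(192\rho_s))$. If $\rho_s\,s([K])\le1$, then every strategy fails with probability more than $\exp(-8\gamma_s(\Delta)/\rho_s)$ on some instance with the same consumption.*

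Let $d_{\ell,(1)}\ge\dots\ge d_{\ell,(K)}$ be the sorted consumption. The choice $s(S)=\max_\ell\sum_{j\le|S|}d_{\ell,(j)}/C_\ell$ makes $\gamma_s$ the term $\gamma^{\rm det}$ of Li and Cheung (2024). They placed its best coefficient between $1/(16\log_2K)$ and $123$. By Corollary 6, the best coefficient for large budgets is $\Theta(1/\rho_s)$ for each consumption matrix. We have $1\le\rho_s\le\overline{\log}K$, and for a single resource
$$\rho_s=1+\sum_{k=3}^K\frac{d_{(k)}}{d_{(1)}+\dots+d_{(k)}}.$$
The logarithm is thus necessary for equal costs and absent for geometric costs.

Li and Cheung also showed that the unsorted choice $s(S)=\max_\ell\sum_{k\in S}d_{\ell,k}/C_\ell$ is not attainable with a logarithmic loss. Corollary 6 gives its price for every consumption matrix as well. No advance knowledge is needed in this setting, because the first pull of an arm reveals its consumption.

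**Stochastic consumption setting.** Sort the effective consumption in decreasing order and the gaps in increasing order. Define
$$H_\ell(x,\theta)=\max_{k\ge2}\frac{\sum_{j\le k}d_{\ell,(j)}(\theta)}{x_{(k)}^2},\qquad F^{\rm sto}(x)=\max\Big\{g\ge0:\ g\,\overline{\log}K\;H_\ell(x,g/C_\ell)\le C_\ell\ \ \forall\ell\Big\}.$$
The term $\gamma^{\rm sto}$ of Li and Cheung (2024) is $\gamma^{\rm det}$ with each mean $d$ replaced by $f(d)$. Here $f(d)=e^2d$ for $d\ge e^{-2}$, and $f(d)=2/\log(1/d)$ otherwise.

**Corollary 7.** *SE-CR with input $F^{\rm sto}$ fails with probability at most $M\exp(-F^{\rm sto}(\Delta)/192)$, and $F^{\rm sto}\ge\gamma^{\rm sto}/\overline{\log}K$. Both statements remain true if $F^{\rm sto}$ is computed from the right side of (2).*

The improvement is unbounded. Suppose that every consumption is Bernoulli with mean $d\to0$, and let $H_2=\max_{k\ge2}k/\Delta_{(k)}^2$. Then $F^{\rm sto}\sim\min_\ell C_\ell\log(1/d)$, while $\gamma^{\rm sto}/\overline{\log}K$ is smaller by the factor $2H_2\overline{\log}K$. Unlike SH-RR, however, this choice of input needs upper bounds on the mean consumption.

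## 6 General Identification Tasks

We now let the target depend on the whole instance, including its unknown consumption laws. The results of this section are asymptotic.

Let $\mathcal Q$ be a class of instances. Rewards need not be sub-Gaussian. Each $Q\in\mathcal Q$ has a target $F(Q)\in(0,\infty)$ and a nonempty set $\mathsf{Ans}(Q)$ of correct answers, taken from a fixed finite set. The agent knows only the class, and it fails if $\psi\notin\mathsf{Ans}(Q)$.

We assume that no answer is always correct. The *Helly number* $h$ is the largest size of an inclusion-minimal family of sets $\mathsf{Ans}(Q)$ with empty intersection. It equals two when the correct answer is unique, as in BAI.

Let the budgets be $nC$, with a separate strategy allowed for each $n$. The best attainable multiple of the target is
$$\Gamma=\sup_{\text{strategies}}\ \inf_{Q\in\mathcal Q}\ \frac1{F(Q)}\liminf_{n\to\infty}\frac{-\log\Pr_Q(\text{fail})}{n}.$$

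In the static game, an adversary first announces outcome laws $\mu=(\mu_1,\dots,\mu_K)$. They are arbitrary, except that each must consume some resource with positive probability. The agent then picks an answer $a$ and an allocation $w\in(0,\infty)^K$ with $\sum_kw_k\mathbb E_{\mu_k}D_\ell\le C_\ell$ for all $\ell$. The value is
$$V=\inf_\mu\ \sup_{w,a}\ \inf_{Q:\,a\notin\mathsf{Ans}(Q)}\ \frac{\sum_kw_k\,\mathrm{KL}(\mu_k\|\nu_{Q,k})}{F(Q)}.$$

Call $\mathcal Q$ *regular* if it carries a separable metric under which $Q'\to Q$ implies that the Rényi divergence $D_p(\nu_{Q,k}\|\nu_{Q',k})$ tends to zero for all $k$ and all $p>1$. Countable classes are regular. So are arbitrary classes of joint laws on a finite outcome set, and subclasses of regular exponential families. Neither $F$ nor $\mathsf{Ans}$ needs to be continuous.

**Theorem 8.** *For every regular class, every target and all budgets,*
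$$V/h\ \le\ \Gamma\ \le\ V.$$

Theorem 8 is proved in Appendix B.5. For BAIwRC it determines the optimal exponent within a factor of two, whatever the number of arms and resources. It accounts both for ignorance of the consumption laws and for any information that consumption carries about rewards. The strategy in the proof is not computationally efficient in general.

**Theorem 9.** *Let $A_1,\dots,A_h$ be answer sets with empty intersection, any $h-1$ of which share an answer. For every $\varepsilon>0$ there is a finite class of Bernoulli instances with $h$ arms, unit consumption, $F\equiv1$ and correct sets among the $A_i$, such that*
$$0<\Gamma\le(1/h+\varepsilon)V<\infty.$$
*For $h=2$ the task can be taken to be BAI, with two arms and three instances.*

Theorem 9 is proved in Appendix B.6. Thus the largest factor that an agent can gain from seeing the empirical laws in advance is exactly the Helly number.

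## References

- Audibert, Bubeck and Munos (2010). Best arm identification in multi-armed bandits. COLT.
- Badanidiyuru, Kleinberg and Slivkins (2018). Bandits with knapsacks. J. ACM.
- Balagopalan, Li, Zhao, Nguyen, Daitche, Nassif and Jun (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. Pacific J. Math.
- Carpentier and Locatelli (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT.
- Degenne (2023). On the existence of a complexity in fixed budget bandit identification. arXiv:2303.09468.
- Even-Dar, Mannor and Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR.
- Gallager (1965). A simple derivation of the coding theorem and some applications. IEEE Trans. Inf. Theory.
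- Goldberger (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Karnin, Koren and Somekh (2013). Almost optimal exploration in multi-armed bandits. ICML.
- Kaufmann, Cappé and Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. JMLR.
- Kelly (1996). Notes on effective bandwidths. In *Stochastic Networks: Theory and Applications*.
- Komiyama, Jang and Honda (2025). Rate-optimal design for anytime best arm identification. arXiv:2510.23199.
- Komiyama, Tsuchiya and Honda (2022). Minimax optimal algorithms for fixed-budget best arm identification. arXiv:2206.04646.
- Li and Cheung (2024). Best arm identification with resource constraints. AISTATS.
- Li and Cheung (2026). Learning with a budget: identifying the best arm with resource constraints. arXiv:2602.24146.
- Nakiboğlu and Zheng (2012). Errors-and-erasures decoding for block codes with feedback. IEEE Trans. Inf. Theory.
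- Nitinawarat, Atia and Veeravalli (2013). Controlled sensing for multihypothesis testing. arXiv:1205.0858.
- Song (2026). Foundations of generative solvability: common-success coverage and joint resource frontiers. arXiv:2611.37024.

## Appendix A: Auxiliary Results

**Lemma 10 (Ville's inequality).** *A nonnegative supermartingale started at $1$ ever reaches $e^u$ with probability at most $e^{-u}$. In particular, let $X_1,X_2,\dots$ be i.i.d. with $\mathbb Ee^{\lambda X_1}\le e^{\lambda^2}$ for all $\lambda$. Then for $\varepsilon,t_0>0$,*
$$\Pr\Big(\exists t\ge t_0:\ \textstyle\sum_{s\le t}X_s\ge t\varepsilon\Big)\le e^{-t_0\varepsilon^2/4}.$$

The second statement follows by applying the first to $\exp(\frac\varepsilon2\sum_{s\le t}X_s-t\varepsilon^2/4)$.

**Lemma 11 (Kaufmann et al., 2016, Lemma 1).** *Let two instances have mutually absolutely continuous outcome laws $\nu_k,\nu'_k$, and let a strategy stop almost surely. For every event $B$ determined by the run,*
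$$\sum_k\mathbb E[T_k]\,\mathrm{KL}(\nu_k\|\nu'_k)\ \ge\ \mathrm{kl}\big(\Pr(B),\Pr\nolimits'(B)\big)\ \ge\ \Pr(B)\log\frac1{\Pr'(B)}-\log2.$$

Here $\mathrm{kl}$ is the Bernoulli divergence. The last step holds because binary entropy is at most $\log 2$.

**Lemma 12.** *Let $c_1,\dots,c_K>0$ have decreasing rearrangement $c_{(1)},\dots,c_{(K)}$. Then*
$$\sum_{k=1}^K\frac{c_k}{\sum_{j\le\max\{k,2\}}c_{(j)}}\ \le\ 1+\sum_{k=3}^K\frac{c_{(k)}}{\sum_{j\le k}c_{(j)}}\ \le\ \overline{\log}K,$$
*and the first inequality is an equality when $c$ is nonincreasing.*

*Proof.* The denominators are nondecreasing in $k$, so the rearrangement inequality gives the first step. For the second, $\sum_{j\le k}c_{(j)}\ge kc_{(k)}$. ∎

## Appendix B: Proofs

We regard the outcomes of each arm as an i.i.d. sequence drawn in advance, independently across arms.

### B.1 Proof of Claim 1

A pull uses at most one unit of each resource, and it is made only when at least one unit of each remains. If the loop never ended, then $t_q\ge4^q/3$ for all $q$, so some arm would be pulled infinitely often. Since $d_{1,k}>0$, that arm's total consumption would almost surely diverge, which is impossible. ∎

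### B.2 Proof of Theorem 2

Let $g=F(\Delta/4)$. Since $M>e$, we may assume $g\ge12$.

**Step 1: accuracy of the rewards.** Let $\hat r_{k,t}$ be the mean of the first $t$ rewards of arm $k$. Let $G$ be the event that
$$\hat r_{k,t}-\hat r_{k^*,t}<r_k-r_{k^*}+2^{-q}\tag{3}$$
for all $k\ne k^*$, all $q\ge1$ with $2^{-q}>\Delta_{\min}/4$, and all $t\ge4^qg/3$. The centered difference of two independent rewards satisfies the hypothesis of Lemma 10. Hence
$$\Pr(G^c)\le K\log_2(4/\Delta_{\min})\,e^{-g/12}.$$

**Step 2: the provisional gaps are not too small.** We claim that on $G$, in every phase $q$ that begins,
$$k^*\in S\qquad\text{and}\qquad x^{(q)}_k>\Delta_k/4\ \text{ for all }k.\tag{4}$$
This holds for $q=1$, since all gaps are at most one. Suppose it holds in phase $q$. Then $2^{-q}>\Delta_{\min}/4$ and $F(x^{(q)})\ge g$, so (3) applies with $t=t_q$.

If the phase is completed, (3) shows that $k^*$ is kept and that every arm with $r_{k^*}-r_k\ge2\cdot2^{-q}$ is removed. Each remaining suboptimal arm therefore has $\Delta_k<4\cdot2^{-(q+1)}$. If phase $q+1$ begins, such an arm exists, so the same bound holds for $\Delta_{k^*}=\Delta_{\min}$. Eliminated arms keep their entries. This proves (4).

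Thus on $G$ the best arm is never removed and the exit in line 2 is never taken. This conclusion does not use the load. It remains to bound the probability that $G$ occurs and a resource interrupts the run.

**Step 3: consumption.** Suppose that $G$ occurs and resource $\ell$ interrupts phase $q$. Let $q_k\le q$ be the last phase that began with $k\in S$. Then $x^{(q)}_k=2^{-q_k}$ and $T_k\le\max_{p\le q_k}t_p$. Let $p_k$ be the first index that attains this maximum, and put $y_k=2^{-p_k}$.

The index $p_k$ is a nondecreasing function of $q_k$, and at least two arms have $q_k=q$. Hence $y\in\mathcal G$. We also have $y\ge x^{(q)}\ge\Delta/4$ and
$$x^{(p_k)}=x^{(q)}\vee y_k\le y\vee y_k.$$
Since $F(y\vee y_k)/y_k^2\ge4g\ge48$,
$$T_k\le\frac{F(y\vee y_k)}{3y_k^2}+1\le\frac5{12}\cdot\frac{F(y\vee y_k)}{y_k^2}.$$

Let $\theta=g/C_\ell$, which is at most $F(y)/C_\ell$. Effective consumption is nondecreasing and $\mathsf{Load}_F(y)\le1$, so $\sum_kT_kd_{\ell,k}(\theta)\le5C_\ell/12$. The actual consumption exceeds $C_\ell-1\ge C_\ell/2$. Therefore the process
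$$\exp\Big(\theta\sum_{s\le t\wedge\tau}\big[D_\ell(s)-d_{\ell,A(s)}(\theta)\big]\Big)$$
reaches $e^{\theta C_\ell/12}=e^{g/12}$.

Since $\theta$ is deterministic, this process is a nonnegative martingale started at $1$, whatever the dependence within an outcome. By Lemma 10 it reaches $e^{g/12}$ with probability at most $e^{-g/12}$. A union bound over $\ell$, together with Step 1, completes the proof. ∎

### B.3 Proof of Theorem 3

Let $\ell$ attain the maximum in (1). Put $g=F(x)$, $\theta=g/C_\ell$ and $F_k=F(x\vee x_k)$, so that $F_k\ge g\ge1$. Relabel the arms so that $x_1=x_2=\min_kx_k$ and $d_{\ell,1}(\theta)\le d_{\ell,2}(\theta)$.

**Step 1: the instances.** In $Q^{(1)}$, arm 1 has mean $0$ and each arm $k\ge2$ has mean $-x_k$. Its gap vector is $x$. For $k\ge2$, obtain $Q^{(k)}$ from $Q^{(1)}$ by changing the mean of arm $k$ to $+x_k$. In $Q^{(k)}$, arms $1$ and $k$ have gap $x_k$, and any other arm $i$ has gap $\min\{1,x_i+x_k\}$. So its gap vector is at least $x\vee x_k$.

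Suppose that some strategy violates the conclusion. Writing $\Pr_k$ for probability under $Q^{(k)}$, we then have
$$\Pr\nolimits_1(\psi\ne1)\le e^{-8g},\qquad\Pr\nolimits_k(\psi=1)\le e^{-8F_k}\quad(k\ge2).\tag{5}$$

**Step 2: tilting the consumption.** Define $\tilde Q$ by reweighting each outcome law of $Q^{(1)}$ with the density $\exp(\theta D_{\ell,k}-\theta d_{\ell,k}(\theta))$. The rewards keep their laws and remain independent of the consumption. The new laws are equivalent to the old ones, so the strategy respects the budgets under $\tilde Q$. Every pull has positive mean consumption, so the expected counts $n_k=\tilde{\mathbb E}[T_k]$ are finite.

Let $\tilde d_k$ be the mean of $D_{\ell,k}$ under $\tilde Q$. Wald's identity gives $\sum_kn_k\tilde d_k\le C_\ell$. The divergence of the tilted law of arm $k$ from its law in $Q^{(1)}$ is $\kappa_k=\theta(\tilde d_k-d_{\ell,k}(\theta))\ge0$. Consequently
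$$\sum_kn_kd_{\ell,k}(\theta)\le C_\ell,\qquad\sum_kn_k\kappa_k\le\theta C_\ell=g.\tag{6}$$

**Step 3: every suboptimal arm must be pulled often.** Apply Lemma 11 to $\tilde Q$ and $Q^{(1)}$. By (5) and (6),
$$8g\,\tilde\Pr(\psi\ne1)\le g+\log2\le1.7g,$$
so $\tilde\Pr(\psi=1)\ge6.3/8$. Next apply Lemma 11 to $\tilde Q$ and $Q^{(k)}$. The rewards of arm $k$ add $2x_k^2$ to its divergence, so
$$g+2n_kx_k^2\ge6.3F_k-\log2.$$
Since $g+\log2\le1.7F_k$, this gives $n_k\ge2.3F_k/x_k^2$ for all $k\ge2$.

By (6), the terms $k\ge2$ of the sum in (1) total at most $C_\ell/2.3$. The term $k=1$ is at most the term $k=2$. Hence $\mathsf{Load}_F(x)\le2/2.3<1$, a contradiction. ∎

### B.4 Proofs of Corollaries 4–7

**Corollary 4.** By Theorem 3, the load of $F/8$ is below one wherever $F/8\ge1$. If $F(\Delta/4)\ge8$, this covers all $x\ge\Delta/4$, and Theorem 2 applies. Otherwise the claimed bound exceeds one. ∎

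**Corollary 5.** For $F\equiv g$, the load at $x$ is
$$\max_\ell\frac g{C_\ell}\sum_k\frac{d_{\ell,k}(g/C_\ell)}{x_k^2}.$$
It increases with $g$, and it equals one when $x=\Delta$ and $g=\gamma(Q)$. Theorem 3 now gives (b). For $x\ge\Delta/4$, the load of the constant $g$ at $x$ is at most the load of the constant $16g$ at $\Delta$. Theorem 2 then gives (a).

For (c), run SE-CR for $j=J,J-1,\dots,1$ in turn, each time with fresh samples, input $F\equiv2^j$ and budgets $C/J$. Return the output of the first run that ends with a single survivor, or any arm if no run does.

Let $g$ be the minimum in the statement. We may assume $g\ge12$. Let $j\le J$ be the smallest integer with $2^j\ge g$. Then $16\cdot2^j\le\gamma(Q)/J$, which is the complexity of $Q$ under the budgets $C/J$. As in (a), run $j$ ends with $S=\{k^*\}$ except with probability $Me^{-g/12}$. By Steps 1 and 2 of Appendix B.2, each earlier run removes $k^*$ with probability at most $Me^{-g/12}$. A union bound finishes the proof. ∎

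**Corollary 6.** The function $\gamma_s$ is nondecreasing and satisfies $\gamma_s(x/4)=\gamma_s(x)/16$. Given $x\in\mathcal G$, let $\sigma$ sort it increasingly. The vector $x\vee x_{\sigma(k)}$ equals $x_{\sigma(k)}$ on $S_k^\sigma$, so
$$\gamma_s(x\vee x_{\sigma(k)})\le x_{\sigma(k)}^2/s(S_k^\sigma).$$
Hence $\gamma_s/\rho_s$ has load at most one, and Theorem 2 applies.

For the converse, let $\sigma$ attain $\rho_s$ and set $x_{\sigma(k)}^2=s(S_k^\sigma)/s([K])$. A set whose last element is $\sigma(k)$ is contained in $S_k^\sigma$. Hence $\gamma_s(x\vee x_k)\ge\gamma_s(x)\ge1/s([K])$ for all $k$. At this $x$, the guarantee $\gamma_s/\rho_s$ is at least one and its load is at least one, so Theorem 3 applies.

For the sorted choice of $s$, Lemma 12 gives $\rho_s\le\overline{\log}K$ and the formula for one resource. For $\rho_s\ge1$, take the resource that determines $s$ on pairs and put its two most costly arms first. ∎

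**Corollary 7.** Write $F=F^{\rm sto}$. It is nondecreasing. Also $F(x/4)\ge F(x)/16$, because effective consumption is nondecreasing in $\theta$.

Let $\sigma$ sort $x$ increasingly. Put $g=F(x)$ and $F_k=F(x\vee x_{\sigma(k)})\ge g$. By the definition of $F_k$ and the same monotonicity, for every $\ell$,
$$\frac{F_k}{x_{\sigma(k)}^2}\le\frac{C_\ell}{\overline{\log}K\,\sum_{j\le\max\{k,2\}}d_{\ell,(j)}(g/C_\ell)}.$$
Lemma 12 shows that the load is at most one, and Theorem 2 gives the failure bound.

For the comparison, let $g=\gamma^{\rm sto}/\overline{\log}K$. Gaps are at most one, so $g/C_\ell\le1/f(d_{\ell,k})$ for all $\ell,k$. It therefore suffices to show that a consumption with mean $d$ has effective consumption at most $f(d)$ at level $1/f(d)$. If $d\ge e^{-2}$, this holds because $f(d)\ge1$. Otherwise $e^{1/f(d)}=d^{-1/2}$, and (2) gives the bound $f(d)\log(1+\sqrt d)\le f(d)$.

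Finally, the right side of (2) is itself an effective consumption, and it dominates the true one. Both arguments therefore apply when $F^{\rm sto}$ is computed from it. ∎

### B.5 Proof of Theorem 8

Let $n_0=\max_\ell1/C_\ell$.

**Step 1: $\Gamma\le V$.** Fix a sequence of strategies and laws $\mu$ allowed in the game. Stop each strategy as soon as it overspends. This changes nothing on $\mathcal Q$, and it bounds the consumption by $nC_\ell+1$ under any law. By the law of large numbers there is a constant $b$ with $\Pr_\mu(\tau\le bn)\to1$.

Cover $[0,b]^K$ by finitely many grid cubes of side $\varepsilon$. By the pigeonhole principle, there are an answer $a$, an upper corner $w\in[\varepsilon,\infty)^K$ and a number $\kappa>0$ such that the event
$$G_n=\{\psi=a,\ \ n(w_k-\varepsilon)\le T_k\le nw_k\ \ \forall k\}$$
has $\mu$-probability at least $\kappa$ for infinitely many $n$. The law of large numbers then forces $\sum_k(w_k-\varepsilon)\mathbb E_{\mu_k}D_\ell\le C_\ell$. So $w/(1+Kn_0\varepsilon)$ is an allowed allocation.

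Take $Q$ with $a\notin\mathsf{Ans}(Q)$ and $z=\sum_kw_k\mathrm{KL}(\mu_k\|\nu_{Q,k})<\infty$. The event $G_n$ depends only on the private randomness and the first $\lfloor nw_k\rfloor$ outcomes of each arm $k$. Under $\mu$, the log-likelihood ratio of these outcomes is $nz+o(n)$ in probability. Along the subsequence we obtain
$$\Pr\nolimits_Q(\text{fail})\ge\Pr\nolimits_Q(G_n)\ge\tfrac\kappa2\,e^{-nz-o(n)}.$$
The exponent on $Q$ is thus at most $z$. Divide by $F(Q)$, take the infimum over such $Q$, let $\varepsilon\to0$, and take the infimum over $\mu$.

**Step 2: a one-pull inequality.** We may assume $V>0$. Fix $0<c<V/h$ and a finite subclass of $\mathcal Q$. Let $f_{Q,k}$ be densities of its outcome laws with respect to a common measure $\xi$.

A *conflict* is a set $B$ of at most $h$ instances of the subclass with no common correct answer. If there is no conflict, some fixed answer never fails on the subclass, so assume there is one. For a conflict $B$ and $Q\in B$, define
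$$b_B=\frac{c\,|B|}{\sum_{Q'\in B}1/F(Q')},\qquad\alpha_{B,Q}=\frac{b_B}{c\,|B|\,F(Q)}.$$
Then $\sum_{Q\in B}\alpha_{B,Q}=1$ and $\sum_{Q\in B}\alpha_{B,Q}\,cF(Q)=b_B$. For each index $i=(B,\ell)$, each probability vector $\lambda$ on the indices and each $\eta>0$, put
$$g_{i,k}=e^{b_BD_\ell/C_\ell}\prod_{Q\in B}f_{Q,k}^{\alpha_{B,Q}},\qquad Z_k^\eta(\lambda)=\int\Big(\sum_i\lambda_ig_{i,k}^\eta\Big)^{1/\eta}d\xi.$$
We claim that for some $\eta>0$,
$$\min_kZ_k^\eta(\lambda)<1\quad\text{for every }\lambda.\tag{7}$$

The integrand is dominated by the integrable function $\max_ig_{i,k}$. So $Z_k^\eta$ is continuous in $\lambda$, and as $\eta\downarrow0$ it decreases to
$$Z_k(\lambda)=\int\prod_{i:\lambda_i>0}g_{i,k}^{\lambda_i}\,d\xi.$$
It suffices to show that $\min_kZ_k(\lambda)<1$ for every $\lambda$. The open sets $\{\lambda:\min_kZ_k^\eta(\lambda)<1\}$ then increase to the whole simplex, and compactness gives (7).

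Suppose instead that $Z_k(\lambda)\ge1$ for all $k$. Write the integrand of $Z_k$ as $e^{\beta\cdot D}\prod_{Q:p_Q>0}f_{Q,k}^{p_Q}$, where
$$p_Q=\sum_{(B,\ell):\,Q\in B}\lambda_{(B,\ell)}\alpha_{B,Q},\qquad\beta_\ell=\frac1{C_\ell}\sum_B\lambda_{(B,\ell)}b_B.$$
The $p_Q$ sum to one. Let $\mu_k$ be the law whose density is proportional to this integrand. Taking logarithms and integrating against $\mu_k$ gives
$$\sum_{Q:\,p_Q>0}p_Q\,\mathrm{KL}(\mu_k\|\nu_{Q,k})=\beta\cdot\mathbb E_{\mu_k}D-\log Z_k(\lambda)\le\beta\cdot\mathbb E_{\mu_k}D.\tag{8}$$
If $\mu_k$ consumed nothing, (8) would force $\mu_k=\nu_{Q,k}$ for some $Q$, contradicting $d_{\ell,k}>0$. So $\mu$ is allowed in the game.

Since $hc<V$, there is an allowed pair $(w,a)$ such that
$$z_Q:=\sum_kw_k\mathrm{KL}(\mu_k\|\nu_{Q,k})>hcF(Q)\quad\text{whenever }a\notin\mathsf{Ans}(Q).$$
Every conflict $B$ contains such a $Q$, and for it $\alpha_{B,Q}z_Q>hb_B/|B|\ge b_B$. Therefore
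$$\sum_{Q:\,p_Q>0}p_Qz_Q>\sum_{B,\ell}\lambda_{(B,\ell)}b_B=\beta\cdot C.$$
On the other hand, multiplying (8) by $w_k$ and summing over $k$ bounds the left side by $\beta\cdot C$. This contradiction proves (7).

**Step 3: a strategy for the finite subclass.** Define scores and a potential by
$$W_i(t)=\prod_{s\le t}g_{i,A(s)}(O(s)),\qquad\Psi(t)=\Big(\sum_iW_i(t)^\eta\Big)^{1/\eta}.$$
At step $t+1$, pull an arm that minimizes $Z_k^\eta(\lambda)$ for $\lambda_i\propto W_i(t)^\eta$. If $\Psi(t)=0$, pull any arm. Stop when less than one unit of some resource remains, which happens almost surely.

Integrating $\Psi(t+1)$ over the new outcome gives $\Psi(t)\min_kZ_k^\eta(\lambda)\le\Psi(t)$. By induction on time,
$$\sum_{t\ge0}\int\mathbf 1\{\tau=t\}\,\Psi(t)\,d\xi^{\otimes t}\le\Psi(0).\tag{9}$$

At the stopping time let $u=\max_\ell\sum_{s\le\tau}D_\ell(s)/C_\ell$, attained at $\ell^*$. Then $u\ge n-n_0$. Let $\mathcal L_Q$ be the likelihood of the observed outcomes under $Q$, and put $Y_Q=\mathcal L_Qe^{cF(Q)u}$. Output an answer $a$ that minimizes $\max\{Y_Q:a\notin\mathsf{Ans}(Q)\}$, and call the minimum $Y$.

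The instances with $Y_Q\ge Y$ have no common correct answer. By the definition of $h$, they contain a conflict $B$. Hence
$$Y\le\prod_{Q\in B}Y_Q^{\alpha_{B,Q}}=W_{(B,\ell^*)}(\tau)\le\Psi(\tau).$$
Whenever the output is wrong for $Q$, we have $Y_Q\le Y$, so $\mathcal L_Q\le e^{-cF(Q)(n-n_0)}\Psi(\tau)$. Integrating and using (9), every $Q$ in the subclass satisfies
$$\Pr\nolimits_Q(\text{fail})\le\Psi(0)\,e^{-cF(Q)(n-n_0)}\quad\text{for all }n.\tag{10}$$
The constant $\Psi(0)$ does not depend on $n$.

**Step 4: regular classes.** For each answer set $A$ and each positive rational $v$, choose a countable dense subset of $\{Q:\mathsf{Ans}(Q)=A,\ F(Q)\ge v\}$. Enumerate the union of these subsets. At budget $nC$, use the strategy of Step 3 for the first $m(n)$ instances. Let $m(n)\to\infty$ so slowly that $\log\Psi(0)=o(n)$. By (10), every enumerated $Q'$ has exponent at least $cF(Q')$.

Now fix any $Q\in\mathcal Q$. There is $\kappa>0$ with $\mathbb E_Qe^{-D_{1,k}}\le e^{-\kappa}$ for all $k$. Lemma 10, applied to $\exp\sum_{s\le t\wedge\tau}(\kappa-D_1(s))$, gives $\Pr_Q(\tau>bn)\le e^{-n(\kappa b-C_1)}$. Choose $b$ with $\kappa b-C_1\ge cF(Q)$.

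Given $p>1$, $\varepsilon>0$ and a positive rational $v<F(Q)$, regularity supplies an enumerated $Q'$ with
$$\mathsf{Ans}(Q')=\mathsf{Ans}(Q),\qquad F(Q')\ge v,\qquad\max_kD_p(\nu_{Q,k}\|\nu_{Q',k})\le\varepsilon.$$
Over at most $bn$ pulls, the likelihood ratio of $Q$ to $Q'$ has $p$-th moment at most $e^{(p-1)bn\varepsilon}$ under $Q'$. Hölder's inequality gives
$$\Pr\nolimits_Q(\text{fail},\ \tau\le bn)\le\big(e^{bn\varepsilon}\Pr\nolimits_{Q'}(\text{fail})\big)^{1-1/p}.$$
The exponent on $Q$ is thus at least $\min\{cF(Q),(1-1/p)(cv-b\varepsilon)\}$. The strategy does not depend on $\varepsilon$, $v$ or $p$. Letting $\varepsilon\to0$, $v\to F(Q)$ and $p\to\infty$ shows that $\Gamma\ge c$. Finally let $c\uparrow V/h$. ∎

### B.6 Proof of Theorem 9

Take $L=1$, $C=1$ and $p\in(0,1/2)$. For $1\le j\le i\le h$, let $Q_{i,j}$ be a Bernoulli instance with correct set $A_i$. All of its means are $1/2$, with these exceptions:

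- In $Q_{i,i}$, arm $i$ has mean $1-p$.
- In $Q_{i,j}$ with $j<i$, arm $j$ has mean $0$.
- In $Q_{1,1}$, arm $h$ also has mean $0$.

For $h=2$ the mean vectors are $(1-p,0)$, $(0,\frac12)$ and $(\frac12,1-p)$. Their best arms are $1$, $2$ and $2$, so $A_i=\{i\}$ gives a BAI task.

**Step 1: $V\ge\log(1/p)$.** Choose $a_i\in\bigcap_{i'\ne i}A_{i'}$. This answer is wrong exactly on the instances $Q_{i,j}$. If some $\mu_k$ is not a Bernoulli law with unit consumption, every instance has infinite divergence, so assume otherwise.

If $\mu_h$ has positive mean, answer $a_1$. The only relevant instance is $Q_{1,1}$, and its divergence is infinite. Otherwise let $i$ be the first arm for which $\mu_i$ has mean zero. Answer $a_i$ and let $w_i\to1$. Each $Q_{i,j}$ with $j<i$ has infinite divergence on arm $j$, and $Q_{i,i}$ has divergence $\log(1/p)$ on arm $i$.

**Step 2: $\Gamma\le h^{-1}\log(1/p)+\log2$.** Fix a strategy with budget $n$, condition on its private randomness, and let $m=\lceil n/h\rceil$. Feed it the following rewards. Arm $h$ always returns $0$. Every other arm returns $0$ on its first $m$ pulls and $1$ afterwards.

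The instance $Q_{h,h}$ gives every finite reward sequence positive probability, so the strategy makes at most $n$ pulls on this input. Let $j$ be the first arm that is pulled at most $m$ times.

- For $i\le j$, arm $i$ has returned at most $m$ zeros, and arm $h$ has returned only zeros. The observed sequence has probability at least $p^m2^{-n}$ under $Q_{i,i}$.
- For $i>j$, arm $j$ has returned only zeros. The observed sequence has probability at least $2^{-n}$ under $Q_{i,j}$.

The output lies outside some $A_i$. Averaging over the private randomness, we obtain
$$\sum_{j\le i}\Pr\nolimits_{Q_{i,j}}(\text{fail})\ge p^{\lceil n/h\rceil}2^{-n}.$$
The class is finite, so some instance has exponent at most $h^{-1}\log(1/p)+\log2$.

By Theorem 8 and Steps 1 and 2, both $\Gamma$ and $V$ are positive and finite, and
$$\frac\Gamma V\le\frac1h+\frac{\log2}{\log(1/p)}.$$
Taking $p$ small completes the proof. ∎
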